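\documentclass[conference]{IEEEtran}
\usepackage[bookmarks=false]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\proj}[1]{\kb{#1}{#1}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}

\begin{document}

\title{Optimality of the Marton-Gelfand-Pinsker region is undecidable for binary-input classical-quantum broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We show that no algorithm decides whether the Marton-Gelfand-Pinsker region is exactly the capacity region of a two-user binary-input classical-quantum broadcast channel, given by rational output states of arbitrary finite dimension. This holds even if both marginal channels are symmetric and have the same Holevo information for every input distribution, a case in which the region is always optimal for classical outputs. Moreover, the number of channel uses over which the region must be evaluated before it improves has no computable bound. The proof is based on the undecidability theorem for tailored non-local games.
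\end{abstract}

\section{Introduction}

Once a rate region is known to be achievable, one would like either to prove a matching converse or to find a better code. When neither can be done for all channels at once, one may still hope for a criterion that tells us for which channels the region can be improved.

For the two-user broadcast channel, the standard achievable region is due to Marton \cite{M79} and to Gelfand and Pinsker \cite{GP80}. It combines superposition coding with binning. For classical channels with binary input, Marton's region reduces to randomized time division \cite{HP79,AGN19}. Huang, Liu and Liu \cite{HLL26} recently found a classical channel for which the region grows when it is evaluated on two channel uses. Salek and Smith \cite{SS26} have characterized the classical capacity region using auxiliary variables of unbounded size.

Superposition coding and binning were extended to classical-quantum channels in \cite{YHD11,SW12,RSW14}. Hirche and Morgan \cite{HM15} used polar codes to achieve the Marton-Gelfand-Pinsker region, with binary auxiliary variables, for binary-input classical-quantum broadcast channels; see also \cite{S21}. The capacity region of such a channel depends on just four density matrices, two for each receiver.

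Quantum outputs are known to make channels harder to compare. Classically, if one receiver is more capable than the other, meaning that it has at least as much mutual information for every input distribution, then this persists over many channel uses \cite{KM77} and the capacity region is known \cite{EG79}. In the quantum setting one distinguishes single-letter, regularized and complete versions of such orders \cite{HRF22,H26}, and the private information is non-additive already for binary inputs \cite{TBR20}. Stav \cite{St26} showed that comparing two classical channels in the presence of a quantum memory can require arbitrarily large memories for three input letters, whereas a classical bit suffices for two.

There are also several hardness results for capacities. Detecting quantum capacity can take an unbounded number of channel uses \cite{CEM15}. Uncomputability is known for channels with memory \cite{EP18} and for a restricted entanglement-assisted zero-error capacity \cite{BMZ26}. Very recently it was reported for the quantum capacity \cite{U26}, in work that refers to undecidability results for complete information orders of quantum channels. We therefore make no claim to the general plan of passing from such an order to a capacity. We are not aware of an earlier undecidability result for broadcast channels with two input letters.

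Here we show that it is undecidable whether the region of \cite{HM15} can be improved on a given binary-input channel. In our examples the two receivers have identical single-letter Holevo informations, so the region is a simplex. With classical outputs this simplex would be the capacity region. With quantum outputs it is the capacity region if and only if a given Turing machine runs forever. The output dimension depends on the machine, and the result concerns exact optimality rather than approximation.

The source of undecidability is the theorem of Bowen, Chapman and Vidick \cite{BCV25}, which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNV20}. Two difficulties come from the binary input. First, a whole non-local game has to be encoded in two states per receiver, without affecting any single-letter comparison. Second, a winning strategy may have any dimension, and the sender has to present it to the receivers by sending bits over a channel that was fixed without knowing this dimension.

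Section \ref{notation} collects definitions and tools. In Section \ref{broadcast} we state the result and prove it, and Section \ref{conclusion} lists what remains open.

\section{Notation and definitions}\label{notation}

All Hilbert spaces are finite-dimensional and logarithms are natural. We write $H(Y)=-\tr Y\ln Y$ for $Y\geq0$. The operator, trace and Hilbert-Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

A \emph{channel} $T:x\to\tau_x$ maps a bit to a quantum state, and we use the same letter for its output system. It is \emph{symmetric} if a unitary exchanges $\tau_0$ and $\tau_1$, \emph{faithful} if both states have full rank, and \emph{rational} if both are real matrices with rational entries. A \emph{flagged mixture} of channels applies one of them at random and reveals which.

\subsection{The Marton-Gelfand-Pinsker region}

Over a broadcast channel $W:x\to\rho_x^{B_1B_2}$, the sender transmits independent uniform messages $M_0,M_1,M_2$ at rates $R_0,R_1,R_2$. Receiver $l\in\{1,2\}$ measures $B_l^n$ to recover $(M_0,M_l)$. The capacity region $\CC(W)$ is the closure of the set of rate triples achievable with vanishing average error.

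Let $\RR_1(W)$ be the closed convex hull of the non-negative triples that satisfy
\begin{align}
R_0&\leq\min\{I(V;B_1),I(V;B_2)\},\nonumber\\
R_0+R_l&\leq I(VV_l;B_l),\qquad l=1,2,\nonumber\\
R_\Sigma&\leq I(VV_1;B_1)+I(V_2;B_2|V)-I(V_1;V_2|V),\nonumber\\
R_\Sigma&\leq I(VV_2;B_2)+I(V_1;B_1|V)-I(V_1;V_2|V)\label{mgp}
\end{align}
for some finite random variables $V,V_1,V_2$ that determine the input $X$. Here $R_\Sigma=R_0+R_1+R_2$. The $n$-letter region is $\RR_n(W)=\frac1n\RR_1(W^{\otimes n})$.

We call a binary-input $W$ \emph{matched} if both marginal channels are symmetric and $I(X;B_1)=I(X;B_2)$ for every distribution of $X$. The marginals then have the same capacity $C$, attained by the uniform input. We put
\[
\TT=\{(R_0,R_1,R_2)\geq0:\ R_\Sigma\leq C\}.
\]

\subsection{Quantum side information}

A \emph{source} is a pair $Q=(\sigma_0,\sigma_1)$ of positive semi-definite matrices of equal size, called its dimension, such that $\sigma=\sigma_0+\sigma_1$ has unit trace. It describes the state $\sum_x\proj{x}^X\otimes\sigma_x^Q$. We write $\bar Q=(\sigma_1,\sigma_0)$. A source is \emph{admissible} if $\sigma_0$ and $\sigma_1$ are real, have the same entrywise absolute values, and are diagonally dominant, that is, $\sigma_x(\alpha,\alpha)\geq\sum_{\beta\neq\alpha}|\sigma_x(\alpha,\beta)|$.

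For two channels $T_1,T_2$ with input $X$, define
\begin{align}
\Phi(Q)&=I(X;T_1|Q)-I(X;T_2|Q)\nonumber\\
&=H(X|T_2Q)-H(X|T_1Q).\label{phi}
\end{align}
Then $|\Phi(Q)|\leq\ln2$. We extend $\Phi$ homogeneously to unnormalized pairs. It is additive over direct sums, and it does not change if we apply an isometry to $Q$ or append a fixed state. Since $X$ is a bit, the continuity bound for conditional entropy \cite{W16} gives
\begin{equation}\label{cont}
|\Phi(Q)-\Phi(Q')|=O(\sqrt\nu)
\end{equation}
whenever $\sum_x\|\sigma_x-\sigma_x'\|_1\leq\nu\leq\frac12$ and $1\leq\tr\sigma\leq2$. The implied constant is absolute.

Let $\Phi_W$ denote the function \eqref{phi} for the two marginals of $W$. For any distribution of $X^n$, let $Q_i$ be the source formed by $X_i$, the outputs of receiver~1 before time $i$, and the outputs of receiver~2 after time $i$. Exchanging the outputs one at a time gives the standard identity
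\begin{equation}\label{tele}
I(X^n;B_1^n)-I(X^n;B_2^n)=\sum_{i=1}^n\Phi_W(Q_i).
\end{equation}
Indeed, the $i$-th exchange contributes $I(X^n;B_{1,i}|Q_i)-I(X^n;B_{2,i}|Q_i)$, and the $i$-th output depends only on $X_i$.

With a source and a number $t>0$ we associate the matrices
\begin{gather*}
a_x=(\sigma+t)^{-1/2}\sigma_x(\sigma+t)^{-1/2},\\
a=a_0+a_1,\qquad k=a_0a_1-a_1a_0=-k^\dagger .
\end{gather*}
We measure the non-commutativity of the source by
\[
N(Q)=\int_0^\infty\|k\|_2^2\,dt ,
\]
which vanishes if $\sigma_0$ and $\sigma_1$ commute. Since $0\leq a\leq I$ and $k=[a-\frac12I,a_1]$, we have $\|k\|\leq\|a\|\leq 1$ and $\|k\|_2\leq\|a_1\|_2$. Put $\Pi=\int_0^\infty(\sigma+t)^{-1}\sigma_1(\sigma+t)^{-1}dt$. As $\int_0^\infty\sigma(\sigma+t)^{-2}dt$ is the support projection of $\sigma$, we obtain
\begin{equation}\label{test}
N(Q)\leq\tr\sigma_1\Pi,\quad 0\leq\Pi\leq I,\quad \tr\sigma\Pi=\tr\sigma_1 .
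\end{equation}
In particular $N(Q)\leq1$.

Let $\KK$ be the set of rational linear combinations of products $u_1ku_2ku_3$, where the $u_i$ are possibly empty words in $a_0,a_1$. For $f\in\KK$ put
\[
F_f(Q)=\int_0^\infty\re\tr f(a_0,a_1)\,dt .
\]
H\"older's inequality gives $|F_f|\leq K_fN$, where $K_f$ is the sum of the absolute values of the coefficients. We call $f$ \emph{even} if it is invariant under exchanging $a_0$ and $a_1$. In that case $F_f(\bar Q)=F_f(Q)$.

\subsection{Non-local games}

A game consists of questions $j\in\{1,\dots,q\}$, answers $b\in\{0,1\}^{\ell_j}$ to question $j$, a rational distribution $\mu(j,j')$, and a predicate $\mathrm{win}(j,j',b,b')\in\{0,1\}$. A (synchronous) strategy of dimension $D$ assigns a projective measurement $\{P^j_b\}_b$ on $\mathbb C^D$ to each question. Its value is
\[
\frac1D\sum_{j,j',b,b'}\mu(j,j')\,\mathrm{win}(j,j',b,b')\,\tr P^j_bP^{j'}_{b'} .
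\]
It is a \emph{permutation strategy} if $P^j_b=\prod_i\frac12(I+(-1)^{b_i}U_{j,i})$, where, for each $j$, the $U_{j,1},\dots,U_{j,\ell_j}$ are commuting signed permutation matrices that square to $I$. We use the following part of \cite[Theorem 1.1]{BCV25}.

\begin{theorem}[Bowen, Chapman, Vidick]\label{bcv}
From a Turing machine $\MM$ one can compute a game with the following properties. If $\MM$ halts, some permutation strategy has value $1$. If $\MM$ does not halt, every strategy has value at most $\frac12$.
\end{theorem}

We write $D_*$ for the least dimension of a strategy with value greater than $\frac12$, and $D_*=\infty$ if there is none.

\section{Broadcast channel}\label{broadcast}

\subsection{Undecidability of the optimality of the region}

\begin{theorem}\label{main}
From a Turing machine $\MM$ one can compute a rational, matched, binary-input classical-quantum broadcast channel $W$ with $\RR_1(W)=\TT$ and the following properties.
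\begin{enumerate}
\item If $\MM$ does not halt, then $\CC(W)=\RR_1(W)$. Moreover,
\begin{equation}\label{mc}
I(X^n;B_1^n)\geq I(X^n;B_2^n)
\end{equation}
for every $n$ and every distribution of $X^n$.
\item If $\MM$ halts, then $\CC(W)$ contains a point $(0,R_1,R_2)$ with $R_1+R_2>C$. Moreover, \eqref{mc} fails for some $n$ and some distribution.
\end{enumerate}
\end{theorem}

The simplex $\TT$ is attained with binary auxiliary variables. The theorem therefore applies to the region exactly as stated in \cite{HM15}, both with and without a common message.

\begin{corollary}\label{cor}
For rational, matched, binary-input channels of arbitrary finite output dimension, the following hold.
\begin{enumerate}
\item It is undecidable whether $\CC(W)=\RR_1(W)$. It is also undecidable whether \eqref{mc} holds for all $n$ and all distributions.
\item For every computable function $\beta:\mathbb N\to\mathbb N$ there is such a channel, with a description of some length $s$, for which $\RR_n(W)=\RR_1(W)$ for all $n\leq\beta(s)$ and yet $\CC(W)\neq\RR_1(W)$.
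\end{enumerate}
\end{corollary}

We first reduce the coding problem to the sign of the difference in \eqref{tele}. We then encode a game in a function $F_f$ and approximate $F_f$ by a multiple of a function $\Phi$. Finally we show how the sender can produce the side information on which $\Phi$ is evaluated.

\subsection{The region of a matched channel}

\begin{lemma}\label{crit}
Let $W$ be matched.
\begin{enumerate}
\item If \eqref{mc} holds for a given $n$ and all distributions, then $\RR_n(W)=\TT$. In particular $\RR_1(W)=\TT$.
\item If this is true for every $n$, then $\CC(W)=\TT$.
\item If $I(X^n;B_1^n)-I(X^n;B_2^n)$ takes both a positive and a negative value, as $n$ and the distribution vary, then some $(0,R_1,R_2)$ with $R_1+R_2>C$ is achievable.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $V$ equal to the uniform input and $V_1,V_2$ constant shows that $\TT\subseteq\RR_n(W)$. Also $\TT\subseteq\CC(W)$, because both receivers can decode a uniformly random code of any rate below $C$.

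Suppose that \eqref{mc} holds for all distributions. For any classical $U$ correlated with the input,
\begin{equation}\label{conv}
I(U;B_1^n)+I(X^n;B_2^n|U)\leq I(X^n;B_1^n)\leq nC .
\end{equation}
By the chain rule and data processing,
\[
I(V_2;B_2^n|V)-I(V_1;V_2|V)\leq I(X^n;B_2^n|VV_1).
\]
Thus \eqref{conv} with $U=VV_1$ proves 1). For a reliable code, Fano's inequality gives
\[
nR_\Sigma\leq I(M_0M_1;B_1^n)+I(X^n;B_2^n|M_0M_1)+o(n).
\]
Thus \eqref{conv} with $U=M_0M_1$ proves 2).

For 3) we use randomized time division \cite{HP79} on blocks. Write $I_l(P)$ for $I(X^n;B_l^n)$ under the distribution $P$. After padding with zeros, there are $P_1,P_2$ on the same number $n$ of letters such that
\[
\delta=\min\{I_1(P_1)-I_2(P_1),\ I_2(P_2)-I_1(P_2)\}>0 .
\]
Put $\theta=2^{-n-1}$. Let $V$ take each of two special values $1,2$ with probability $\theta$, and each word $x^n$ with probability $2^{-n}-\theta P_1(x^n)-\theta P_2(x^n)$. Independently, let $V_1\sim P_1$ and $V_2\sim P_2$. Send $V_l$ if $V$ is the special value $l$, and send $V$ otherwise. The input is uniform, so
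\begin{align*}
I(V;B_l^n)&=nC-\theta I_l(P_1)-\theta I_l(P_2),\\
I(V_l;B_l^n|V)&=\theta I_l(P_l).
\end{align*}
Draw independent random codebooks for $V,V_1,V_2$. Averaged over the other receiver's codebook, receiver $l$ sees a memoryless multiple access channel with inputs $V$ and $V_l$. Successive decoding \cite{W01} recovers both codewords at rates below the two displayed quantities. Assign the message carried by $V$ to receiver~1. The sum rate per block then approaches
\[
\min_lI(V;B_l^n)+\theta I_1(P_1)+\theta I_2(P_2)=nC+\theta\delta .\qedhere
\]
\end{proof}

If the outputs of a matched channel are classical, every $Q_i$ in \eqref{tele} is a direct sum of one-dimensional pairs. All terms then vanish and $\CC(W)=\TT$, in agreement with \cite{EG79}.

\subsection{From games to polynomials}

\begin{proposition}\label{poly}
From a game one can compute an even $f\in\KK$ and a rational $\gamma>0$ such that
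\begin{enumerate}
\item $F_f(Q)\geq0$ for every source of dimension less than $D_*$;
\item $F_f(Q_+)\geq2\gamma$ for some admissible source $Q_+$;
\item if a permutation strategy has value $1$, then $F_f(Q_-)\leq-2\gamma$ for some admissible source $Q_-$.
\end{enumerate}
\end{proposition}

The first step of the proof is a familiar rounding argument. The link between trace inequalities and Connes' embedding problem is discussed in \cite{KS08}.

\begin{proof}
\emph{Step 1: a trace inequality.} For an answer $b$ put
\[
\theta_b=\tfrac12\Big(1+\sum_i(-1)^{b_i}2^{-i}\Big)\in(0,1).
\]
For each question $j$ the numbers $\theta_b^2$ are distinct. Let $\pi_j$ be the monic polynomial with these roots, and let $\chi_{j,b}$ be the Lagrange polynomials for these nodes. In non-commuting variables $y_0,\dots,y_q$ define
\begin{align*}
g_0&=3-4\sum\mu(j,j')\,\mathrm{win}(j,j',b,b')\,\chi_{j,b}(y_j)\chi_{j',b'}(y_{j'}),\\
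g_1&=(y_0-y_0^2)^2+\sum_{j\geq1}(y_j-y_0y_jy_0)^2\\
&\qquad+\sum_{j\geq1}\big(y_0\pi_j(y_j)y_0\big)^2,\\
g&=y_0g_0y_0+K_1g_1 .
\end{align*}
Note that $g$ has no constant term. Given an integer $J\geq1$, we claim that one can compute an integer $K_1\geq1$ such that
\begin{equation}\label{gpos}
\re\tr g(y)\geq0
\end{equation}
for all matrices $0\leq y_j\leq JI$ of size less than $D_*$. Throughout this proof, implied constants can be computed from the game and $J$, and do not depend on the size of any matrix.

Let $\delta=(\tr g_1(y))^{1/2}$. Let $P$ be the spectral projection of $y_0$ for $[\frac12,\infty)$, and let $r$ be its rank. Then $\|y_0-P\|_2\leq2\|y_0-y_0^2\|_2\leq2\delta$. On sets bounded in operator norm, polynomials are Lipschitz for $\|\cdot\|_2$. Hence, for $j\geq1$,
\[
\|y_j-Py_jP\|_2=O(\delta),\quad\|P\pi_j(Py_jP)P\|_2=O(\delta).
\]
On the range of $P$, round each eigenvalue of $Py_jP$ to the nearest root of $\pi_j$. Call the result, extended by zero, $y_j'$. The roots are simple, so $\|y_j-y_j'\|_2=O(\delta)$.

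If $r>0$, the spectral projections of the $y_j'$ on the range of $P$ form a strategy of dimension $r<D_*$. Its value is at most $\frac12$, so $\tr Pg_0(y')P\geq r$. This also holds for $r=0$. Replacing the three factors one at a time and using the Cauchy-Schwarz inequality gives
\[
\re\tr y_0g_0(y)y_0\geq r-O(\delta\sqrt r+\delta^2)\geq-O(\delta^2).
\]
This proves \eqref{gpos} for large enough $K_1$.

We will evaluate $g$ at $y_j=G_j^2$ for two tuples of real symmetric $D\times D$ matrices $G_0,\dots,G_q$, all with absolute row sums at most $1$. The first has $D=1$, $G_0=0$ and $G_j=1$ for $j\geq1$. It gives $\tr g=K_1q\geq1$. The second comes from a permutation strategy of value $1$:
\[
G_0=I,\qquad G_j=\sum_b\theta_bP_b^j=\tfrac12\Big(I+\sum_i2^{-i}U_{j,i}\Big).
\]
It gives $g_1=0$ and $\tr g=-D$.

\emph{Step 2: storing a tuple in a source.} Take levels $i\in\{*,0,\dots,q\}$, with $\lambda_*=1$ and $\lambda_j=4^{j+1}$ for $0\leq j\leq q$. Let $Z=\sum_i\lambda_i$. For a tuple as above, put
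\begin{align*}
\Lambda&=\sum_i\lambda_i\proj i\otimes I_D,\\
\Delta&=\frac1{q+1}\sum_{j=0}^q\big(\kb{*}{j}+\kb{j}{*}\big)\otimes G_j,\\
\sigma_x&=\frac{\Lambda+(-1)^x\Delta}{2ZD}.
\end{align*}
The bound on the row sums makes this source admissible.

Substitute $t=s/(ZD)$. On level $i$, the matrix $a$ is the scalar $\alpha_i(s)=\lambda_i/(\lambda_i+s)$. Since $k=\frac12[a_0-a_1,a]$, the only non-zero blocks of $k$ are $k_{*j}=-k_{j*}=h_j(s)G_j$, where
\[
h_j(s)=\frac{\alpha_j(s)-\alpha_*(s)}{2(q+1)\sqrt{(1+s)(\lambda_j+s)}}>0 .
\]
Define functions on $[0,1]$ by
\[
\varphi_*(\alpha_*(s))=1,\quad\varphi_j(\alpha_j(s))=h_j(s)^{-2}\quad(1\leq s\leq2),
\]
and let them vanish at all other arguments. Choose an integer $J$ bounding these functions, and then choose $K_1$ as in Step~1. Put
\begin{equation}\label{yj}
y_j=\varphi_*(a)\,k\,\varphi_j(a)\,k^\dagger\,\varphi_*(a),\qquad 0\leq j\leq q .
\end{equation}

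The $(i,i')$ block of $\varphi_*(a)k\varphi_j(a)$ vanishes unless $\lambda_i/s\in[\frac12,1]$ and $\lambda_{i'}/s\in[\lambda_j/2,\lambda_j]$. These conditions force the power of four $\lambda_{i'}/\lambda_i$ to equal $\lambda_j$. One of $i,i'$ must be $*$, so $(i,i')=(*,j)$ and $s\in[1,2]$. The same argument applies to the right half of \eqref{yj}. Therefore $y_j=\proj{*}\otimes G_j^2$ for $s\in[1,2]$, and $y_j=0$ otherwise. As $g$ has no constant term,
\begin{equation}\label{ideal}
\int_0^\infty\tr g(y)\,dt=\frac{\tr g(G_0^2,\dots,G_q^2)}{ZD}.
\end{equation}
This is at least $1/Z$ for the first tuple and equals $-1/Z$ for the second.

\emph{Step 3: polynomial approximation.} Replace each $\varphi_i$ by a rational polynomial $\tilde\varphi_i$ with $\int_0^1|\tilde\varphi_i-\varphi_i|\leq\xi$, keeping $0\leq\tilde\varphi_*\leq1$ and $0\leq\tilde\varphi_j\leq J$ on $[0,1]$. Such polynomials can be computed, for instance as Bernstein polynomials of piecewise linear approximations. Let $\tilde y_j$ be the resulting version of \eqref{yj}, and put $f=g(\tilde y_0,\dots,\tilde y_q)$.

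Every monomial of $g$ contributes at least two factors $k$, so $f\in\KK$. Exchanging $a_0$ and $a_1$ fixes $a$ and negates $k$, so $f$ is even. For every source we have $0\leq\tilde y_j\leq JI$, and \eqref{gpos} gives 1).

For the sources of Step~2,
\[
\|\tilde y_j-y_j\|=O\Big(\|k\|^2\sum_{i,i'}|\tilde\varphi_i-\varphi_i|\big(\alpha_{i'}(s)\big)\Big).
\]
Moreover $\|k\|^2\leq\alpha_q(s)^2\leq\lambda_q^2\,|d\alpha_{i'}/ds|$ for every $i'$. A change of variables gives $\int_0^\infty\|\tilde y_j-y_j\|\,ds=O(\xi)$. The matrices have size $(q+2)D$, and $dt=ds/(ZD)$. Hence $F_f$ differs from \eqref{ideal} by $O(\xi)$, independently of $D$. Choose $\xi$ so that this error is at most $1/(2Z)$. Then 2) and 3) hold with $\gamma=1/(4Z)$.
\end{proof}

\subsection{From polynomials to channels}

Next we realize $F_f$ by two channels. The error will be proportional to $N(Q)$, so the channels agree exactly on all commuting sources.

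\begin{proposition}\label{chan}
From an even $f\in\KK$ and a rational $\gamma>0$ one can compute symmetric, faithful, rational channels $T_1,T_2$ of equal output dimension, and a rational $c>0$, such that every source satisfies $\Phi(\bar Q)=\Phi(Q)$ and
\begin{equation}\label{sandwich}
F_f(Q)\leq c\,\Phi(Q)\leq F_f(Q)+\gamma N(Q).
\end{equation}
\end{proposition}

The proof represents a polynomial by a weighted graph inside a determinant, in the spirit of Valiant \cite{V79}.

\begin{proof}
First consider one product $kuku'=z_1\cdots z_m$, where $u,u'$ are words. Thus $z_1=k$, exactly one other $z_j$ is $k$, and the remaining ones are $a_0$ or $a_1$.

We define a block matrix $\mathcal A^+=\sum_xA_x^+\otimes a_x$ by a weighted undirected graph. Start with vertices $j\in\mathbb Z_m$. If $z_j=a_x$, join $j$ to $j+1$ by an edge of weight $a_x$. If $z_j=k$, join $j$ to $j+1$ by two paths of length two, each through a new vertex. Starting from $j$, give the first path the weights $a_0,a_1$ and the second the weights $a_1,-a_0$. Define $\mathcal A^-=\sum_xA_x^-\otimes a_x$ in the same way, but negate the first edge of both paths belonging to $z_1$.

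The matrices $A_x^\pm$ are symmetric, have size $d=m+4$ and zero diagonal, and have at most two non-zero entries $\pm1$ in each row. For rational $0<\epsilon\leq\frac16$, the channels
\[
T^\pm:x\to\tau_x^\pm=(I-\epsilon A_x^\pm)/d
\]
are therefore faithful and rational.

For $Y,Y'\geq0$ of equal size and trace, integrating over each eigenvalue shows that
\[
H(Y)-H(Y')=\int_0^\infty\ln\frac{\det(Y+t)}{\det(Y'+t)}\,dt .
\]
Apply this to the matrices $d\sum_x\tau_x^\pm\otimes\sigma_x$ and factor out $I\otimes(\sigma+t)$. We obtain
\begin{equation}\label{logdet}
H(T^-Q)-H(T^+Q)=\frac1d\int_0^\infty\ln\frac{\det(I-\epsilon\mathcal A^-)}{\det(I-\epsilon\mathcal A^+)}\,dt .
\end{equation}
Eliminating the four new vertices by a Schur complement gives $\det(I-\epsilon\mathcal A^\pm)=\det(I-E^\pm)$, where
\[
E^\pm=E_0+\sum_{j\in\mathbb Z_m}\big(\kb{j}{j+1}\otimes e_j+\kb{j+1}{j}\otimes e_j^\dagger\big).
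\]
Here $e_1=\pm\epsilon^2k$, the other commutator gives $e_j=\epsilon^2k$, and $e_j=\epsilon z_j$ otherwise. The matrix $E_0$ is block diagonal and does not depend on the sign. Each commutator adds $\epsilon^2(a_0^2+a_1^2)$ to it at both of its endpoints, so $\|E_0\|\leq2\epsilon^2\leq\epsilon$.

Expand $\ln\det(I-E)=-\sum_{n\geq1}\frac1n\tr E^n$ into closed walks on the cycle $\mathbb Z_m$, whose steps go forward, go backward or stay. For $m=2$ the cycle has two distinct edges. Walks that cross the first edge an even number of times cancel in \eqref{logdet}. The others have odd winding number, and so they cross every edge.

The shortest of these are the $2m$ walks of length $m$. In $\tr(E^\pm)^m$ they sum to $\pm2m\epsilon^{m+2}\re\tr(kuku')$. There are at most $m3^n$ walks of length $n>m$. Each surviving one contains two factors of the form $\pm\epsilon^2k$, and its other factors have norm at most $\epsilon$. By H\"older's inequality, its trace has modulus at most $\epsilon^{n+2}\|k\|_2^2$. The integrand in \eqref{logdet} thus differs from $4\epsilon^{m+2}\re\tr(kuku')$ by at most
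\[
2\sum_{n>m}3^n\epsilon^{n+2}\|k\|_2^2\leq4\cdot3^{m+1}\epsilon^{m+3}\|k\|_2^2 .
\]
With $c'=d/(4\epsilon^{m+2})$, this means that
\begin{multline}\label{gadget}
\big|c'\big(H(T^-Q)-H(T^+Q)\big)-F_{kuku'}(Q)\big|\\
\leq3^{m+1}\epsilon N(Q).
\end{multline}
For the one-dimensional sources $(1,0)$ and $(0,1)$, this says that $H(\tau_x^-)=H(\tau_x^+)$. Hence $H(XT^-Q)=H(XT^+Q)$ for every source. The entropy difference in \eqref{gadget} is therefore the function \eqref{phi} of the pair $(T^-,T^+)$.

By cyclicity, the trace of $f-\frac\gamma2k^2$ is a sum of terms $r_i\tr(ku_iku_i')$ with non-zero rational $r_i$. Construct a pair of channels and a constant $c_i'$ for each term, and exchange the two channels if $r_i<0$. Choose the parameters $\epsilon$ so that the error bounds in \eqref{gadget}, multiplied by $|r_i|$, sum to at most $\frac\gamma2N$. Put $c=\sum_i|r_i|c_i'$ and take flagged mixtures with probabilities $|r_i|c_i'/c$. Since $-\tr k^2=\|k\|_2^2$, the resulting pair satisfies
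\[
\big|c\,\Phi-F_f-\tfrac\gamma2N\big|\leq\tfrac\gamma2N ,
\]
which is \eqref{sandwich}.

Finally, let each channel add a uniform bit to its input and reveal that bit. Both channels become symmetric, and $\Phi(Q)$ is replaced by $\frac12(\Phi(Q)+\Phi(\bar Q))$. This preserves \eqref{sandwich}, because $F_f$ and $N$ take the same values on $Q$ and $\bar Q$.
\end{proof}

\subsection{Generating the side information}

The receivers have no side information other than their own outputs. To let these outputs play the role of an admissible source, we give both receivers a weak pure-state component. For $0<p\leq\frac14$ let $\ket{\psi_0}=\ket0$ and $\ket{\psi_1}=\sqrt{1-p}\,\ket0+\sqrt p\,\ket1$. Define
\begin{equation}\label{Wp}
\rho_x^{B_l}=(1-p)\proj{\psi_x}\oplus p\,T_l(x),
\end{equation}
and let $W_p:x\to\rho_x^{B_1}\otimes\rho_x^{B_2}$. The pure-state components cancel in \eqref{phi}, so $\Phi_{W_p}=p\,\Phi$.

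\begin{proposition}\label{real}
There is an absolute constant $K_0$ with the following property. Let $T_1,T_2$ be faithful channels such that $\Phi(\bar Q)=\Phi(Q)$ and $|\Phi(Q)|\leq KN(Q)$ for all sources. Let $Q$ be an admissible source with
\[
|\Phi(Q)|>K_0(1+K)\,p^{1/12}.
\]
Then, for some $n$ and some input distribution of $W_p^{\otimes n}$, the difference $I(X^n;B_1^n)-I(X^n;B_2^n)$ is non-zero and has the sign of $\Phi(Q)$.
\end{proposition}

The condition on $p$ does not involve the dimension of $Q$. This is what allows us to fix the channel before a winning strategy is known. The proof uses a version of the convex-split lemma \cite{ADJ17} for reference states with a kernel.

\begin{lemma}\label{split}
Let $(\Omega_j,\omega_j)$, $1\leq j\leq L$, be pairs of states from a fixed finite list. Let $\Gamma_j$ project onto the kernel of $\Omega_j$, and put
\[
\omega_j'=(1-\tr\Gamma_j\omega_j)\,\Omega_j+\Gamma_j\omega_j\Gamma_j .
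\]
Then, with a constant depending only on the list,
\[
\Big\|\frac1L\sum_j(\omega_j-\omega_j')\otimes\bigotimes_{j'\neq j}\Omega_{j'}\Big\|_1=O(L^{-1/2}).
\]
\end{lemma}

\begin{proof}
The matrix $Y_j=\omega_j-\omega_j'$ is traceless and satisfies $\Gamma_jY_j\Gamma_j=0$. Put $\Xi_j=\frac12\Omega_j^{-1}Y_j(I+\Gamma_j)$, with the inverse taken on the support. Then $Y_j=\Omega_j\Xi_j+\Xi_j^\dagger\Omega_j$ and $\tr\Omega_j\Xi_j=0$.

Let $\Omega=\bigotimes_j\Omega_j$ and $\Xi=\frac1L\sum_j\Xi_j$, where $\Xi_j$ acts on factor $j$. The matrix to be bounded is $\Omega\Xi+\Xi^\dagger\Omega$. By H\"older's inequality, $\|\Omega\Xi\|_1^2\leq\tr\Omega\Xi\Xi^\dagger$. This is $O(1/L)$, because the cross terms vanish.
\end{proof}

\begin{proof}[Proof of Proposition \ref{real}]
In this proof, implied constants in $O(\cdot)$ are absolute. Since $|\Phi(Q)|\leq\ln2$, taking $K_0$ large lets us assume that $p$ is below any fixed absolute constant. Put $M=\lceil p^{-2/3}\rceil$. The symbol $o(1)$ refers to the limit $L\to\infty$ with all other data fixed.

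\emph{Step 1: the input distribution.} Let $r$ be the dimension of $Q$. Let $v$ range over the vectors $\ket\alpha$ and $\ket\alpha\pm\ket\beta$, $\alpha<\beta$, in $\mathbb R^r$. For each non-zero entry $\sigma_x(\alpha,\beta)$ with $\alpha<\beta$, give the weight $w_x(v)=|\sigma_x(\alpha,\beta)|$ to the vector $\ket\alpha\pm\ket\beta$ whose sign matches that entry. Give $\ket\alpha$ the weight $\sigma_x(\alpha,\alpha)-\sum_{\beta\neq\alpha}|\sigma_x(\alpha,\beta)|\geq0$. All other weights are zero. Writing a hat for the entrywise absolute value, we have
\begin{equation}\label{dec}
\sum_vw_x(v)\,vv^T=\sigma_x,\qquad\sum_vw_x(v)\,\hat v\hat v^T=\hat\sigma_x=\hat\sigma_0 .
\end{equation}
Taking traces shows that $w=\sum_{x,v}w_x(v)$ lies in $[\frac12,1]$.

The input begins with $M$ letters that we call \emph{probes}. They are followed by $L$ \emph{groups} of letters. Within each group, the letters are indexed by $\{0,1\}^M\times\{1,\dots,r\}\times\{\pm1\}$.

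Draw $(x,v)$ with probability $w_x(v)/w$. Independently and uniformly, draw a word $z\in\{0,1\}^M$, a sign $\eta\in\{\pm1\}$, and one of the groups. Probe $i$ carries $x\oplus z_i$. The chosen group carries ones on the set
\[
S=\{(z,\alpha,\eta v_\alpha):v_\alpha\neq0\},\qquad|S|\leq2 .
\]
All other letters are zero. Encoding signs by doubling the index set is a standard device for diagonally dominant matrices \cite{G96}.

\emph{Step 2: the outputs.} The root fidelity of the two states in \eqref{Wp} is at least $(1-p)^{3/2}$. Hence two input words that differ in at most $m$ places have outputs $\omega,\omega'$ with
\begin{equation}\label{close}
\|\omega-\omega'\|_1\leq2\sqrt{3mp}\,,
\end{equation}
whichever receiver's output is used at each letter.

Embed each output in a qubit tensored with a register, so that \eqref{Wp} becomes
\[
(1-p)\proj{\psi_x}\otimes\proj\perp+p\,\proj0\otimes T_l(x).
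\]
The register is the output space of $T_l$ with one more basis vector $\ket\perp$. The input $0$ gives $\proj0\otimes\zeta_l$, where $\zeta_l=(1-p)\proj\perp+pT_l(0)$ has full rank.

Let $\omega_S$ be the output of a group with ones on $S$. Then $\omega_\emptyset=\proj{0\cdots0}\otimes\zeta$, where $\zeta$ is a product of states $\zeta_l$. The projection $\Gamma$ onto its kernel tests whether at least one qubit is in the state $\ket1$. The probability $\tr\Gamma\omega_S$ depends only on $|S|$ and is at most $2p$.

Let $\ket{1_i}$ be the basis state in which only qubit $i$ is $\ket1$, and put $\ket S=\sum_{i\in S}\ket{1_i}$. We claim that
\begin{equation}\label{one}
\big\|\Gamma\omega_S\Gamma-p\,\proj S\otimes\zeta\big\|_1=O(p^{3/2}).
\end{equation}
Indeed, the terms in which a letter of $S$ passes through $T_l$ have trace $O(p^2)$ after the projection. In the remaining term, which has weight $1-O(p)$, the projected qubit vector is $\sqrt p\,\ket S+O(p)$. Its registers differ from $\zeta$ only at the letters of $S$, and there by $O(p)$.

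\emph{Step 3: the probes.} Let $i$ be a probe. In $Q_i$, all groups are seen by receiver~2. Apply Lemma \ref{split} for each value of $(x,v,z,\eta)$. Up to $o(1)$ in trace norm, $Q_i$ becomes a direct sum of $L+1$ blocks. By \eqref{cont}, this changes $\Phi(Q_i)$ by $o(1)$.

In the first block every group is in the state $\omega_\emptyset$, with a weight depending only on $|S|$. Given $(x,v)$, the probes are independent uniform bits. This block is therefore the same for $X_i=0$ and $X_i=1$. It has $N=0$ and contributes nothing to $\Phi$.

The other $L$ blocks agree up to a permutation of the groups. Together they contribute as much as the single unnormalized state
\[
\mathbb E\big[\proj{x\oplus z_i}\otimes\omega_{\rm pr}\otimes\Gamma\omega_S\Gamma\big],
\]
where $\omega_{\rm pr}$ is the output of the other probes. By \eqref{close}, $\omega_{\rm pr}$ is within $O(\sqrt{Mp})$ of a fixed state. Together with \eqref{one}, this shows that the state above is within $O(p\sqrt{Mp})$ of a fixed state tensored with
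\begin{equation}\label{block}
p\,\mathbb E\big[\proj{x\oplus z_i}\otimes\proj S\big].
\end{equation}

Different words $z$ occupy orthogonal subspaces in \eqref{block}. For a fixed $z$, identify $\ket{1_{(z,\alpha,\pm1)}}$ with $\ket\alpha\otimes(\ket0\pm\ket1)/\sqrt2$. Then
\[
\ket S=\big(\hat v\otimes\ket0+\eta\,v\otimes\ket1\big)/\sqrt2 ,
\]
and averaging $\proj S$ over $\eta$ gives $\frac12(\hat v\hat v^T\oplus vv^T)$. By \eqref{dec}, the state \eqref{block} is thus $p/w$ times a direct sum of sources. Half of the weight is on $(\hat\sigma_0,\hat\sigma_0)$, where $\Phi$ vanishes. The other half is on $Q$ or $\bar Q$, according to $z_i$. Dividing by $p$ and applying \eqref{cont}, we find
\begin{equation}\label{probe}
\Phi(Q_i)=\frac p{2w}\Big[\Phi(Q)+O\big((Mp)^{1/4}\big)\Big]+o(1).
\end{equation}

\emph{Step 4: the remaining letters.} Let $i$ be a letter in a group, and let $q_i=\Pr(X_i=1)$. Then $q_i\leq1/L$, and the $q_i$ sum to at most $2$. Let $\Pi_i$ be the operator in \eqref{test} for the source $Q_i$. Adjoin the output $B_{2,i}$ to $Q_i$, and let $\Pi_i$ act on it as the identity. We now have an output for every letter, and each group has one of finitely many patterns of receivers.

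For $y\in\{0,1\}^M$, let $\Theta_y$ be the output when the probes carry $y$ and all groups carry zeros. The probes are uniform and $\tr\Gamma\omega_S\leq\frac12$. By Lemma \ref{split}, the average output is therefore within $o(1)$ of a matrix that dominates $2^{-M-1}\sum_y\Theta_y$. The expectation of $\Pi_i$ in the average output is $q_i$, by \eqref{test}. Hence
\[
\tr\Theta_y\Pi_i\leq2^{M+1}\big(q_i+o(1)\big)=o(1),
\]
uniformly in $i$ and $y$.

Every input word that occurs has at most two ones outside the probes. By \eqref{close}, its output is within $O(\sqrt p)$ of some $\Theta_y$. The expectation of $\Pi_i$ given $X_i=1$ is thus $O(\sqrt p)+o(1)$, and \eqref{test} gives
\[
|\Phi(Q_i)|\leq KN(Q_i)\leq Kq_i\big(O(\sqrt p)+o(1)\big).
\]
All letters in the groups together contribute $O(K\sqrt p)+o(1)$.

\emph{Step 5: summation.} We have $p^{1/3}\leq Mp\leq2p^{1/3}$. Adding the $M$ terms \eqref{probe} to the bound from Step~4 gives
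\[
\sum_i\Phi(Q_i)=\frac{Mp}{2w}\Big[\Phi(Q)+O\big(p^{1/12}+Kp^{1/6}\big)\Big]+o(1).
\]
For a large enough absolute $K_0$, and then for large $L$, this sum has the sign of $\Phi(Q)$. The claim follows from \eqref{tele} and $\Phi_{W_p}=p\,\Phi$.
\end{proof}

\subsection{Completing the reduction}

\begin{proof}[Proof of Theorem \ref{main}]
Given $\MM$, compute the game of Theorem \ref{bcv}. Compute $f$ and $\gamma$ by Proposition \ref{poly}, and $T_1,T_2,c$ by Proposition \ref{chan}. By \eqref{sandwich}, $|\Phi|\leq KN$ with $K=(K_f+\gamma)/c$. Choose $p\leq\frac14$ with
\[
K_0(1+K)\,p^{1/12}<\gamma/c ,
\]
and with $\sqrt p=2j/(j^2+1)$ for an integer $j$. Then $\sqrt{1-p}$ is rational too, so $W=W_p$ is rational.

Both marginals are symmetric, since a reflection exchanges $\ket{\psi_0}$ and $\ket{\psi_1}$. One-dimensional sources have $N=0$, so $I(X;B_1)=I(X;B_2)$ for every input distribution. Thus $W$ is matched, and $\RR_1(W)=\TT$ by Lemma \ref{crit}.

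Let $d_W$ be the output dimension of each marginal. The sources $Q_i$ in \eqref{tele} have dimension $d_W^{\,n-1}$. Proposition \ref{poly} and \eqref{sandwich} therefore show that
\begin{equation}\label{dim}
d_W^{\,n-1}<D_*\ \Longrightarrow\ \text{\eqref{mc} holds for all distributions.}
\end{equation}
If $\MM$ does not halt, then $D_*=\infty$, and Lemma \ref{crit} gives $\CC(W)=\TT$.

If $\MM$ halts, then \eqref{sandwich} and $N\leq1$ give $\Phi(Q_+)\geq2\gamma/c$ and $\Phi(Q_-)\leq-\gamma/c$. By Proposition \ref{real}, the difference $I(X^n;B_1^n)-I(X^n;B_2^n)$ takes both signs. Lemma \ref{crit} now gives an achievable point $(0,R_1,R_2)$ with $R_1+R_2>C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{main}, an algorithm for either question in 1) would solve the halting problem.

Suppose that 2) fails for some computable $\beta$. Let $W$ be the channel computed from $\MM$, and let $s$ be its description length. If $\MM$ halts, then $\RR_n(W)\neq\TT$ for some $n\leq\beta(s)$. By Lemma \ref{crit} and \eqref{dim}, this implies $D_*\leq d_W^{\,\beta(s)}$. Hence $\MM$ halts if and only if some strategy of dimension at most $d_W^{\,\beta(s)}$ has value greater than $\frac12$. This is a sentence in the first-order theory of the real field, which is decidable by Tarski's theorem. We would again have solved the halting problem.
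\end{proof}

\section{Conclusion}\label{conclusion}

No algorithm can tell on which binary-input classical-quantum broadcast channels the Marton-Gelfand-Pinsker region can be improved. This is so even for symmetric channels whose receivers agree in every single-letter Holevo information. It follows that any sound and recursively enumerable collection of converse proofs misses some such channel on which the region is optimal, since the non-halting machines cannot be enumerated.

The gain in our construction decreases with the dimension of the winning strategy. Our result therefore does not settle whether the capacity region of a binary-input channel can be approximated to a prescribed accuracy. It also leaves open whether optimality is decidable when the output dimension is fixed.

\end{document}
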